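\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secexa}[secthm]{Example}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\rspec}{{\rm rspec}_f}
\def\red{\hfill $\lhd$}

\begin{document}
\title{A Short Proof of the Nonlinear Eigenvalue Method for Differential Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Kawano and Ohtsuka on the differential Riccati equation (DRE) in contraction analysis. Over a field of meromorphic functions, the theorem identifies solutions to the DRE with the invariant subspaces of the differential Hamiltonian matrix that are graphs of square matrices. It also identifies the nonlinear right eigenvalues in such a subspace with those of the closed-loop matrix. We obtain both directions and the equality of eigenvalues from one identity, a differential form of the classical graph computation for Riccati equations. Only the Leibniz rule and matrix multiplication are needed.
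\end{abstract}
\begin{IEEEkeywords}
Differential Riccati equations, invariant subspaces, nonlinear eigenvalues, contraction analysis.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In this paper, we simplify the proof of the eigenvalue method for the differential Riccati equation (DRE). Contraction analysis compares neighboring trajectories of a nonlinear system by means of a metric on the state space \cite{LS,FS}. When such a metric is designed together with a controller \cite{MS}, one is led to the DRE, a quadratic matrix equation containing the derivative of the unknown along a vector field.

Solutions to the algebraic Riccati equation (ARE) are classically constructed from eigenvectors, or more generally invariant subspaces, of a Hamiltonian matrix \cite{Mac,Pot,LR}. Kawano and Ohtsuka \cite{KO} carried this method over to the DRE by using nonlinear eigenvalues \cite{Ler,HM}. Their main theorem \cite[Theorem~2.11]{KO} relates solutions to the DRE to invariant subspaces of graph form, and it determines the nonlinear right eigenvalues of the closed-loop matrix. Their proof, the only one of the full statement known to us, represents the Hamiltonian matrix in two bases of the subspace. The second basis extends a maximal independent family of eigenvectors. The two representations and the closed-loop matrix are then compared through a quoted result on differential conjugacy, and the converse has its own computation.

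Our aim is to prove the same theorem, under the same assumptions, without these steps. We apply the Hamiltonian operator to an arbitrary vector in the graph of an arbitrary matrix. The resulting identity shows at once when the graph is invariant and what its eigenvectors are. As a supplement, when the Hamiltonian matrix has a basis of nonlinear eigenvectors, we show briefly that every solution can be built from eigenvectors.

The graph computation itself is not new. It is standard for the ARE \cite{LR}, and for time-varying Riccati equations it goes back to Radon \cite{Rad}; see the survey \cite{Fre}. The closest model for our argument is its version for block operator matrices on Hilbert spaces, as presented in \cite[Lemmas~2.3 and~4.1]{MSS}. For the DRE, van der Schaft \cite[Section~V]{vdS} obtained symmetric solutions from invariant Lagrangian subbundles in the time-invariant case, without the equality of eigenvalues. A special case of our identity, for a solution and constant vectors, is \cite[Eq.~(13)]{KO}. What we add is the observation that the computation, carried out for all vectors over the differential field, already proves the whole theorem. None of these results is used in our proofs.

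{\bf Notations:} We work in the setting of \cite{KO}. The field $\cK$ consists of the functions $a+bj$, where $a$ and $b$ are real meromorphic functions of $(x,t)\in{\bf R}^n\times{\bf R}$ and $j^2=-1$. Subspaces, dimensions, and images are taken over $\cK$, and a square matrix is called regular if it is invertible over $\cK$. For a fixed real analytic $f:{\bf R}^n\times{\bf R}\to{\bf R}^n$, put
\begin{equation*}
\delta_f(a):=\frac{\partial a}{\partial t}+\frac{\partial a}{\partial x}f,\quad a\in\cK,
\end{equation*}
and let $\delta_f$ act entrywise on vectors and matrices. This operator is additive and satisfies the Leibniz rule
\begin{equation}
\delta_f(MN)=\delta_f(M)N+M\delta_f(N)\label{leib}
\end{equation}
for matrices of compatible sizes. For a square matrix $M$, we abbreviate $Mw-\delta_f(w)$ to $(M-\delta_f)w$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Eigenvalue Approach via Graphs}
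\subsection{Differential Riccati Equation}
Fix $n\times n$ matrices $A$, $R=R^{\rm T}$, and $Q=Q^{\rm T}$ with real analytic entries. The DRE for $X\in\cK^{n\times n}$ is
\begin{equation}
\delta_f(X)+XA+A^{\rm T}X-XRX+Q=0.\label{ric}
\end{equation}
The unknown $X$ need not be real or symmetric. We call $A-RX$ the closed-loop matrix.

\subsection{Generalized Hamiltonian Matrix}
The differential Hamiltonian matrix of (\ref{ric}) is
\begin{equation*}
\cH:=\begin{bmatrix}A&-R\\-Q&-A^{\rm T}\end{bmatrix}.
\end{equation*}
We recall two definitions from \cite{KO}.

\begin{secdefn}
Let $M\in\cK^{m\times m}$. If $(M-\delta_f)w=\beta w$ for $\beta\in\cK$ and nonzero $w\in\cK^m$, then $\beta$ is a right eigenvalue of $M$ with right eigenvector $w$. We write $\rspec(M)$ for the set of all right eigenvalues.
\end{secdefn}

\begin{secdefn}
A subspace $W\subset\cK^{2n}$ is $\cH$ invariant if $(\cH-\delta_f)w\in W$ for every $w\in W$. We write $\rspec(\cH|_W)$ for the set of right eigenvalues of $\cH$ that have a right eigenvector in $W$.
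\end{secdefn}

\subsection{Main Theorem}
We now state and prove \cite[Theorem~2.11]{KO}.

\begin{secthm}\label{main}
For $U,V\in\cK^{n\times n}$, write
\begin{equation}
W={\rm Im}\begin{bmatrix}U\\V\end{bmatrix}.\label{Wdef}
\end{equation}
\begin{enumerate}
\item If $W$ is an $n$-dimensional $\cH$ invariant subspace and $U$ is regular, then $X:=VU^{-1}$ solves (\ref{ric}), and
\begin{equation}
\rspec(A-RX)=\rspec(\cH|_W).\label{spec}
\end{equation}
\item Conversely, every solution $X\in\cK^{n\times n}$ to (\ref{ric}) can be written as $X=VU^{-1}$ with $U$ regular. For every such pair $U,V$, the subspace $W$ is $n$-dimensional and $\cH$ invariant, and (\ref{spec}) holds.
\end{enumerate}
\end{secthm}

\begin{IEEEproof}
The pair required in 2) exists: take $U=I_n$ and $V=X$. In both parts, $V=XU$ with $U$ regular, so $W$ is the $n$-dimensional graph
\begin{equation*}
W=\left\{\begin{bmatrix}u\\Xu\end{bmatrix}:u\in\cK^n\right\}.
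\end{equation*}
Let $E$ be the left-hand side of (\ref{ric}). For any $u\in\cK^n$, put $y:=(A-RX-\delta_f)u$. By (\ref{leib}),
\begin{align}
(\cH-\delta_f)\begin{bmatrix}u\\Xu\end{bmatrix}
&=\begin{bmatrix}(A-RX)u-\delta_f(u)\\
-(Q+A^{\rm T}X+\delta_f(X))u-X\delta_f(u)\end{bmatrix}\nonumber\\
&=\begin{bmatrix}y\\Xy-Eu\end{bmatrix}.\label{key}
\end{align}
This vector lies in $W$ exactly when $Eu=0$. Hence, $W$ is $\cH$ invariant if and only if $E=0$, that is, if and only if $X$ solves (\ref{ric}).

When $E=0$, (\ref{key}) gives, for all $\beta\in\cK$ and $u\in\cK^n$,
\begin{equation}
(\cH-\delta_f)\begin{bmatrix}u\\Xu\end{bmatrix}
=\beta\begin{bmatrix}u\\Xu\end{bmatrix}
\iff y=\beta u.\label{vec}
\end{equation}
The nonzero vectors of $W$ are those with $u\neq0$, and $y=\beta u$ is the eigenvalue equation of $A-RX$. This proves (\ref{spec}).
\end{IEEEproof}

\begin{secrem}
The reason why the classical computation works is that the DRE is an ARE for operators. Indeed, by (\ref{leib}),
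\begin{equation*}
E=X\circ(A-\delta_f)+(A^{\rm T}+\delta_f)\circ X-XRX+Q
\end{equation*}
as maps on $\cK^n$, and the right-hand side is the Riccati expression of the block operator $\cH-\delta_f$. This operator is not $\cK$-linear in general, but the proof does not need it to be. Symmetry and analyticity are not used either. Thus, Theorem~\ref{main} holds for arbitrary $A$, $R$, and $Q$ over any field with a derivation. \red
\end{secrem}

Equivalence (\ref{vec}) also matches the eigenvectors on the two sides of (\ref{spec}), as the next example illustrates.

\begin{secexa}
Take the RL circuit of \cite[Example~2.13]{KO}. With $p:=1+x_1^2$, its data are $f=[(x_2-x_1)/p \ \ x_1-x_2]^{\rm T}$, $R={\rm diag}\{0,1\}$, $Q={\rm diag}\{p^2+2p,1\}$, and
\begin{equation*}
A=\frac{\partial f}{\partial x}
=\begin{bmatrix}-(1+\delta_f(p))/p&1/p\\1&-1\end{bmatrix}.
\end{equation*}
The solution to (\ref{ric}) found there is
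\begin{equation*}
X=\begin{bmatrix}2p^2&p\\p&1\end{bmatrix}.
\end{equation*}
For $u=[1/p \ \ {-1}]^{\rm T}$, we compute
\begin{equation*}
(A-RX-\delta_f)u
=\begin{bmatrix}-1/p^2-1/p\\1/p+1\end{bmatrix}
=-\Bigl(1+\frac1p\Bigr)u.
\end{equation*}
Since $Xu=[p \ \ 0]^{\rm T}$, (\ref{vec}) shows that $[1/p \ \ {-1} \ \ p \ \ 0]^{\rm T}$ is a right eigenvector of $\cH$ for $-(1+1/p)$. This agrees with the first eigenpair listed in \cite{KO}. \red
\end{secexa}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Eigenvector Bases in Simple Case}
Theorem~\ref{main} concerns invariant subspaces and makes no assumption on the existence of eigenvectors. Following \cite{KO}, we call $\cH$ simple if $\cK^{2n}$ has a basis of right eigenvectors of $\cH$. In this case, the subspace in Theorem~\ref{main} is spanned by eigenvectors. The following proposition is \cite[Theorem~3.3, 1) and 2)]{KO}. We prove it by the usual projection argument for semisimple modules.

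\begin{secprop}\label{simple}
Suppose that $\cH$ is simple and that $W\subset\cK^{2n}$ is an $n$-dimensional $\cH$ invariant subspace.
\begin{enumerate}
\item $W$ has a basis $w_1,\dots,w_n$ of right eigenvectors of $\cH$.
\item If $\lambda_1,\dots,\lambda_n$ are their eigenvalues, then $\rspec(\cH|_W)$ consists of the elements $\lambda_i-\delta_f(c)/c$ with $1\le i\le n$ and $c\in\cK\setminus\{0\}$.
\end{enumerate}
\end{secprop}

\begin{IEEEproof}
Put $D:=\cH-\delta_f$. This map is additive, and by (\ref{leib}),
\begin{equation}
Dz=\lambda z\ \Longrightarrow\ D(cz)=(\lambda c-\delta_f(c))z,\quad c\in\cK.\label{scal}
\end{equation}

1) Let $z_1,\dots,z_{2n}$ be a basis of $\cK^{2n}$ with $Dz_i=\lambda_iz_i$. Any basis of $W$ can be completed by $n$ of these vectors. Thus, after renumbering, $\cK^{2n}=W\oplus Z$, where $Z$ is spanned by $z_{n+1},\dots,z_{2n}$. By (\ref{scal}), $Z$ is $\cH$ invariant. For $i\le n$, write $z_i=w_i+s_i$ with $w_i\in W$ and $s_i\in Z$. Then,
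\begin{equation*}
Dw_i-\lambda_iw_i=-(Ds_i-\lambda_is_i)\in W\cap Z=\{0\}.
\end{equation*}
The vectors $w_1,\dots,w_n$ are linearly independent because $z_1,\dots,z_n$ are linearly independent modulo $Z$.

2) By (\ref{scal}), $w=\sum_{i=1}^nc_iw_i$ satisfies $Dw=\beta w$ if and only if $\lambda_ic_i-\delta_f(c_i)=\beta c_i$ for all $i$. If $w\neq0$, some $c_i$ is nonzero, and then $\beta=\lambda_i-\delta_f(c_i)/c_i$. Conversely, for $c\neq0$, the vector $cw_i\in W$ is a right eigenvector for $\lambda_i-\delta_f(c)/c$.
\end{IEEEproof}

Now let $\cH$ be simple and let $X$ solve (\ref{ric}). The graph of $X$ is $\cH$ invariant by Theorem~\ref{main}, so it has a basis of eigenvectors $w_i=[u_i^{\rm T} \ (Xu_i)^{\rm T}]^{\rm T}$. The $u_i$ are linearly independent because the $w_i$ are. Therefore, $U:=[u_1 \ \cdots \ u_n]$ is regular, and $X=VU^{-1}$, where $V:=XU$ and the columns of $[U^{\rm T} \ V^{\rm T}]^{\rm T}$ are right eigenvectors of $\cH$.

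%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
In this paper, we derived the main theorem of \cite{KO} in full from the single identity (\ref{key}). The proof needs no representing matrix, no derivative of a matrix inverse, no basis of eigenvectors, and no result on conjugacy. For a simple Hamiltonian matrix, we also recovered the expression of solutions through eigenvectors. The further statements in \cite[Theorem~3.3, 3)--6)]{KO}, which concern symmetry, regularity, and definiteness, are separate from the main theorem and were not treated here.

\begin{thebibliography}{99}
\bibitem{LS}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.

\bibitem{FS}
F.~Forni and R.~Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~3, pp.~614--628, 2014.

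\bibitem{MS}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics and universal stabilizability,'' arXiv:1311.4625, 2013.

\bibitem{Mac}
A.~G.~J. MacFarlane, ``An eigenvector solution of the optimal linear regulator problem,'' \emph{J. Electron. Control}, vol.~14, pp.~643--654, 1963.

\bibitem{Pot}
J.~E. Potter, ``Matrix quadratic solutions,'' \emph{SIAM J. Appl. Math.}, vol.~14, pp.~496--501, 1966.

\bibitem{LR}
P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford: Clarendon Press, 1995.

\bibitem{KO}
Y.~Kawano and T.~Ohtsuka, ``Nonlinear eigenvalue approach to differential Riccati equations for contraction analysis,'' arXiv:1607.05780, 2016.

\bibitem{Ler}
A.~Leroy, ``Pseudo linear transformations and evaluation in Ore extensions,'' \emph{Bull. Belg. Math. Soc.}, vol.~2, pp.~321--347, 1995.

\bibitem{HM}
M.~Hal\'as and C.~H. Moog, ``Definition of eigenvalues for a nonlinear system,'' in \emph{Proc. 9th IFAC Symp. Nonlinear Control Systems}, 2013, pp.~600--605.

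\bibitem{Rad}
J.~Radon, ``Zum Problem von Lagrange,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~6, pp.~273--299, 1928.

\bibitem{Fre}
G.~Freiling, ``A survey of nonsymmetric Riccati equations,'' \emph{Linear Algebra Appl.}, vol.~351--352, pp.~243--270, 2002.

\bibitem{MSS}
K.~A. Makarov, S.~Schmitz, and A.~Seelmann, ``On invariant graph subspaces,'' arXiv:1509.07984, 2015.

\bibitem{vdS}
A.~van der Schaft, ``A geometric approach to differential Hamiltonian systems and differential Riccati equations,'' arXiv:1504.02289, 2015.
\end{thebibliography}
\end{document}
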